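# Why Hallucinations Make Good Search Queries When Facts Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

A student who half remembers an answer often knows where to look it up. Kalai, Nachum, Vempala and Zhang showed that pretraining leads language models to guess at facts they have not seen. We study those guesses as search queries: the model drafts a response, the pages it cites are retrieved, and it drafts again.

Suppose that facts are independent, each question has one correct answer, training responses cite the pages on which their answers depend, and the model fits the training distribution exactly. After $T$ rounds, each of which may retrieve several pages, the model's most probable answer is within $Q/(T+1)$ of the accuracy of *every* search agent that makes $Q$ lookups on average. This bound is tight and does not depend on the number of facts or answers. A general version allows several valid answers, incomplete citations, confidence targets and imperfect models, at the cost of explicit factors and a calibration term.

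We also give a sharp reduction from generating answers to classifying them. For independent facts and unique answers, a classifier that reads $q$ facts per candidate and misclassifies $M$ candidates on average yields a generator that makes $O(q^2(1+M)/\gamma)$ lookups and fails with probability at most $M/(\ln 2-\gamma)$, for any $0<\gamma<\ln2$. The constant $\ln 2$ is optimal.

## 1 Introduction

A pretrained language model has no way to know an arbitrary fact that was missing from its training data. Kalai et al. (2025) proved that a calibrated base model will nevertheless produce answers about such facts, and so will hallucinate. They propose rewarding abstention. A user would usually prefer that the model find the answer. Consider a prompt about a little-known researcher:

> In which city was this person's doctoral advisor born? Cite your sources.

A base model that knows neither fact might invent an advisor and a city, and cite the web pages of the researcher and the invented advisor. The response is false, but the first citation is useful. With that page in its context, the model names the right advisor and cites the right second page. Its third draft is correct.

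We call this procedure the *draft loop*. For this prompt, the best search strategy was obvious anyway. In general, search is a planning problem. An answer may depend on thousands of facts, and the value of a lookup may appear only many steps later. The draft loop does no planning, and its model need never have seen a record of anyone searching. How much does it lose against the best possible search agent?

We answer this in the setting where the lower bound of Kalai et al. is most concrete: a world of independent, arbitrary facts. Their questions ask for one fact each. Ours may depend on the facts in any way.

### 1.1 Search reduces to density estimation

Suppose each question has one correct answer, and training responses cite every page on which that answer hinges. For a model that matches the training distribution given the evidence retrieved so far, we prove

$$\text{(error rate after $T$ rounds)}\ \le\ \text{(error rate of any agent making $Q$ lookups)}+\frac{Q}{T+1}.$$

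The agent may be computationally unbounded and designed for the question at hand. The loop needs no knowledge of the agent.

The proof compares running the agent on the real world with running it on a world that the model imagines. If the imagined run is about as accurate, further search has little to offer. Otherwise, some of the agent's lookups must be pages on which answers often hinge. Those pages are often cited in training, so they are often cited in drafts. Each such round therefore uncovers part of the agent's real search, and there are only $Q$ pages to uncover.

For an imperfect model, the bound gains a calibration term $\delta$. As in Kalai et al., $\delta$ is the derivative of the cross-entropy loss along a one-parameter rescaling. The objective that causes hallucinations is thus also what makes them good queries.

### 1.2 When checking is enough

Kalai et al. show that generating valid responses is at least as hard as classifying them. With search, the gap looks large. A response making $q$ claims can be checked in $q$ lookups, but there may be exponentially many responses to try.

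For independent facts, we determine how large the gap can be. If a valid response always exists, and there are $m$ of them on average, then $3q^2m$ expected lookups suffice to find one. When a valid response may fail to exist, we give the exact worst-case trade-off between that probability and the rate at which a bounded search must abstain. The extreme case is a Poisson number of needles in a haystack. An exactly fitted model trained on uniformly chosen valid responses approaches this trade-off through the draft loop, and never outputs a false claim.

**Contributions.** For independent facts, we prove that sampling citations from a base model competes with every adaptive search strategy (Theorem 1), at the optimal rate in the number of rounds (Theorem 2). For responses that can be checked claim by claim, we obtain a version with no hallucinations (Theorem 3). We also give sharp reductions from generation to checking (Theorem 4 and Corollary 4).

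## 2 Related work

Lower bounds on hallucination have mostly concerned models that cannot look anything up (Kalai and Vempala, 2024; Kalai et al., 2025; Das and Srivastava, 2026; Guo and Li, 2026). Kalai et al. point out that search does not remove the incentive to guess, but do not quantify what search achieves. Positive results typically assume a validity oracle (Hanneke et al., 2018) or a validity rule of low complexity (Wu et al., 2025; Joshi et al., 2025). Dughmi et al. (2026) study inference-time search with a costly verifier, and Davidson et al. (2026) study the factual generation–verification gap empirically.

The draft loop is not ours. Generated text is used as a retrieval query by Gao et al. (2023), and iteratively by Jiang et al. (2023) and Shao et al. (2023). It is a form of posterior sampling (Thompson, 1933), which can be far from optimal when information must be gathered indirectly (Russo and Van Roy, 2018). We know of no earlier guarantee comparing it with all search agents.

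The closest mathematical work is in query complexity. Our Lemma 2 adapts the hybrid argument of O'Donnell, Saks, Schramm and Servedio (2005) to overlapping pages and sets of valid answers. Blanc, Lange and Tan (2021) analyze querying influential variables of a Boolean function $f$ of uniform bits. If some strategy has error $\varepsilon$ and cost $Q$, theirs has error $O(\varepsilon)$ and cost $O(Q\,\mathrm{Inf}(f)/\varepsilon^2)$, where $\mathrm{Inf}$ is total influence. They also allow queries to have different prices. For unit prices, Corollary 1 gives error $\varepsilon+\gamma$ at cost $Q\,\mathrm{Inf}(f)/\gamma$. Our analysis measures progress along the competing agent's search, and it needs only sampled citations.

If answers are unique in every world and have short proofs, they can be found with quadratically many queries (Blum and Impagliazzo, 1987). Smyth (2002) and Kahn, Saks and Smyth (2011) prove robust versions for product distributions, which are qualitatively similar to Corollary 4. The agent in Theorem 4 reads facts that are likely to be relevant, a device used in those papers and by Impagliazzo and Rudich (1989). What we add is the exact trade-off, for any average number of valid responses, which we obtain from the Lovász local lemma.

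## 3 Searching with a base model

All sets are finite. A prompt $c$ is drawn from a distribution $\mu$. The *world* is a vector of facts $x=(x_1,\dots,x_n)$. **Throughout, the facts are independent given $c$**, with arbitrary marginals. A fact memorized in pretraining is one whose marginal is a point mass.

There is a set $\mathcal R$ of answers and a separate response IDK. The set of valid answers $\mathcal V(x)\subseteq\mathcal R$ is an arbitrary function of the prompt and the world. We omit $c$ from the notation.

A *page* is a set of facts, and a *lookup* opens one page and reveals their values. The available pages are fixed. They may overlap, and some facts may be on no page. Keyword search is one example: each fact records whether a possible document exists, and a keyword's page consists of the possible documents containing it.

A *search agent* $A$ sees $c$, opens pages adaptively, and outputs $A(x)\in\mathcal R\cup\{\mathrm{IDK}\}$. It may be randomized. We write $Q$ for its expected number of lookups and $\mathrm{acc}(A):=\Pr[A(x)\in\mathcal V(x)]$. Both are averaged over prompts and worlds.

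Training responses carry citations. Given $(c,x)$, the training distribution produces a *reference* $(r^*,J^*)$, where $r^*$ is an answer or IDK and $J^*$ is a set of pages.

A *history* $H$ consists of the prompt, any earlier drafts, and the contents of the pages opened so far. A base model is a conditional distribution $\hat p(r,J\mid H)$. It is *ideal* if it equals the conditional distribution of $(r^*,J^*)$ given $H$, so that it minimizes cross-entropy.

**The draft loop.** Let $H_0=c$. In round $j=1,\dots,T$, sample $(r_j,J_j)\sim\hat p(\cdot\mid H_{j-1})$ and open the pages in $J_j$. Append the draft and the pages to the history to form $H_j$.

### 3.1 The reduction with one correct answer

Say that the answer *hinges* on a page if changing only facts on that page could change the answer.

**Corollary 1.** *Suppose every world has exactly one valid answer, the reference gives that answer and cites every page on which it hinges, and the model is ideal. Let $\mathrm{err}_T$ be the error rate of the model's most probable answer given $H_T$. For every $T\ge0$ and every agent $A$ making $Q$ lookups on average,*

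$$\mathrm{err}_T\ \le\ 1-\mathrm{acc}(A)+\frac{Q}{T+1}.$$

*The loop opens at most $T\cdot\mathbb E|J^*|$ pages on average. An answer sampled from $\hat p(\cdot\mid H_T)$ has error rate at most $2\,\mathrm{err}_T$.*

The citations need not prove the answer, and they need not reveal how it was found. When each prompt asks for one fact, an agent can be perfectly accurate with $Q$ equal to the probability that the fact is unseen. The case $T=0$ is then the familiar missing-mass upper bound.

### 3.2 The general reduction

We now allow several valid answers, incomplete citations, abstention and imperfect models.

For a set $B$ of facts, let $x^B$ be $x$ with the facts in $B$ redrawn independently. Define the *importance* of page $P$ in world $x$ by

$$h_P(x):=\max_{B\subseteq P}\ \Pr\big[\mathcal V(x)\not\subseteq\mathcal V(x^B)\big].$$

This is the chance that redrawing part of the page invalidates some valid answer.

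**Definition 1 (Faithful citations).** References are *$k$-faithful* if $\Pr[P\in J^*\mid c,x]\ge h_P(x)/k$ for all $c$, $x$ and $P$.

Corollary 1 has $k=1$. For another example, suppose there are at most $K$ valid answers and each fact is on at most $d$ pages. Let the reference choose a valid answer uniformly, choose any set of facts sufficient to establish it, and cite a random page for each of those facts that has one. A page of positive importance must meet every sufficient set for some valid answer. Hence these references are $Kd$-faithful.

We grade with the confidence targets of Kalai et al. At target $t\in[0,1)$, a valid answer scores $1$, IDK scores $0$, and an error scores $-t/(1-t)$. Let $\mathrm{score}_t(A)$ be the agent's expected score. The best expected score available from the evidence in $H$, with no further lookups, is

$$\mathrm{score}_t(H):=\max\Big\{0,\ \max_{r\in\mathcal R}\frac{\Pr[r\in\mathcal V(x)\mid H]-t}{1-t}\Big\}.$$

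To define the calibration term, run $A$ separately on the same prompt and world. Let $a_P(H):=\Pr[A\text{ opens }P\mid H]$ if the loop has not yet opened $P$, and let $a_P(H):=0$ otherwise. Put

$$\varphi_H(J):=\sum_{P\in J}a_P(H),\qquad \delta:=\Big|\,\mathbb E\big[\varphi_{H_j}(J^*)-\varphi_{H_j}(J_{j+1})\big]\Big|.$$

Here $j$ is uniform on $\{0,\dots,T\}$, and $J_{T+1}$ comes from one additional draft.

**Theorem 1.** *Suppose references are $k$-faithful. For any base model, any $T\ge0$, any agent $A$ making $Q$ lookups on average, and all $t\in[0,1)$,*

$$\mathbb E\big[\mathrm{score}_t(H_T)\big]\ \ge\ \mathrm{score}_t(A)-\frac{k}{1-t}\left(\frac{Q}{T+1}+\delta\right).$$

*For an ideal model, $\delta=0$.*

The proof is in Appendix A. The loop does not depend on $t$, so the same evidence serves every confidence target.

**Calibration.** The term $\delta$ compares a single statistic of drafts with the same statistic of references. Rescale the model by

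$$\hat p_s(r,J\mid H)\ \propto\ \hat p(r,J\mid H)\,e^{s\varphi_H(J)}.$$

Let $\mathcal L(s):=\mathbb E[-\ln\hat p_s(r^*,J^*\mid H_j)]$, holding the distribution of histories fixed. If the loss is finite, differentiating the normalizing constant gives

$$\delta=|\mathcal L'(0)|.$$

So a model with $\delta>0$ can lower its cross-entropy on these histories by changing how often it cites certain pages. The statistic $\varphi$ depends on the agent. A bound that holds for all agents is

$$\delta\le\mathbb E\sum_P\big|\Pr[P\in J^*\mid H_j]-\Pr[P\in J_{j+1}\mid H_j]\big|.$$

Only the citation frequencies of individual pages matter. The claims in the drafts may all be false.

### 3.3 Limits of search

The same argument gives a lower bound for every search-augmented model.

**Corollary 2.** *Suppose references are $k$-faithful and $\Pr[P\in J^*\mid c]\le\eta$ for all $c$ and $P$. Let $\mathrm{acc}_0$ be the best accuracy attainable without lookups. Every agent making $Q$ lookups on average satisfies*

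$$\mathrm{acc}(A)\le \mathrm{acc}_0+kQ\eta.$$

For an ideal model, $\eta$ can be estimated by sampling drafts, without an answer key. If the citations rarely repeat, no short search will help much.

Next, the term $Q/(T+1)$ cannot be improved by any method of choosing queries.

**Theorem 2 (Optimal rate).** *For all integers $T,L\ge1$, all $Q\in[0,T+1]$ and all $\varepsilon>0$, there is an instance of Corollary 1 in which an agent making $Q$ lookups on average is always right, but every procedure using $T$ rounds of at most $L$ lookups each has accuracy at most $1-Q/(T+1)+\varepsilon$.*

The proof, in Appendix B, uses longer versions of the advisor question.

A linear dependence on $k$ is also needed. Suppose the answer is one uniform bit whose page is cited with probability $1/k$. After $T\le k/2$ rounds of the ideal loop, the page is still unopened with probability at least $1/2$.

## 4 Checking and hallucination

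The final answer in Theorem 1 may still be a guess. We now consider responses that can be checked before they are shown.

**Definition 2 (Checkable responses).** Responses are *$q$-checkable*, for $q\ge 1$, if each $r\in\mathcal R$ is a list of at most $q$ claims of the form "$x_i=a$", a response is valid exactly when all its claims are true, and every fact is on some page.

Here $\mathcal R$ depends on the prompt and consists of the responses that would answer it if they were true. Examples are a chain of advisors or an itinerary of connecting flights. Define

$$m:=\mathbb E|\mathcal V(x)|,\qquad \beta:=\Pr[\mathcal V(x)=\emptyset].$$

An agent is *careful* if it outputs only IDK or a response whose claims it has looked up and confirmed. Any agent can be made careful with at most $q$ more lookups and no loss of accuracy.

### 4.1 A draft loop that never hallucinates

Let the reference be a uniformly random valid response, or IDK if there is none. Let it cite all pages containing the facts it mentions. The *checked loop* outputs the first draft whose claims are all confirmed. It outputs IDK if none of its $T$ drafts is confirmed.

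**Theorem 3.** *For checkable responses, these references and an ideal model, the checked loop never outputs an error. For every $T\ge1$ and every careful agent $A$ making $Q$ lookups on average,*

$$\Pr[\text{loop abstains}]\ \le\ \Pr[A\text{ abstains}]+2\left(\frac{m^2(Q+1)}{T}\right)^{1/3}.$$

*If $|\mathcal V(x)|\le k$ always holds, the last term may be replaced by $k(Q+1)/T$.*

### 4.2 How often must a careful agent abstain?

Every careful agent abstains with probability at least $\beta$. One with few lookups may have to abstain more often. The next theorem determines how much more, in the worst case.

**Theorem 4 (Poisson trade-off).** *For $q$-checkable responses and any $\gamma\in(0,1]$, there is a careful agent making at most $3q^2m/\gamma$ lookups on average whose abstention rate $s$ is either zero or satisfies*

$$\beta\ \ge\ s\,\exp\!\left(-(1+\gamma)\,\frac{m-1+s}{s}\right).\tag{1}$$

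*Conversely, for any $s\in(0,1]$, $m\ge1-s$, $Q\ge0$ and $\varepsilon>0$, there is a $2$-checkable instance with this value of $m$ and with $\beta\le s\,e^{-(m-1+s)/s}$ in which every careful agent making at most $Q$ lookups on average abstains with probability at least $s-\varepsilon$.*

The agent keeps reading any fact that is likely to appear in a valid response. When no such fact remains, the surviving responses overlap so little that they may all be false together. The local lemma shows that this has at least roughly the Poisson probability. Combining the two theorems removes the agent from the statement.

**Corollary 3.** *In the setting of Theorem 3 with $q$-checkable responses:*

1. *If a valid response always exists, the checked loop abstains with probability at most $2\big(m^2(3q^2m+1)/T\big)^{1/3}$.*
2. *If $m\le1$, then for every $\gamma\in(0,1]$ it abstains with probability at most $e^{1+\gamma}\beta+2\big((3q^2/\gamma+1)/T\big)^{1/3}$.*

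Neither bound involves the number of facts or responses. The proofs are in Appendix C.

### 4.3 From classification to generation

Finally, we return to arbitrary questions with one correct answer and allow the checker to make mistakes. An *Is-It-Valid classifier* receives a prompt and a candidate answer, adaptively reads at most $q$ facts, and accepts or rejects. Let $M$ be the expected number of answers in $\mathcal R$ that it misclassifies.

**Corollary 4.** *Suppose every world has exactly one valid answer and every fact is on some page. For any such deterministic classifier and any $0<\gamma<\ln2$, there is an agent making at most $3q^2(1+M)/\gamma$ lookups on average with*

$$1-\mathrm{acc}(A)\ \le\ \frac{M}{\ln2-\gamma}.$$

*No constant larger than $\ln 2$ is possible with a lookup bound that is independent of the number of facts.*

The quantity $M$ counts every accepted error, whereas the Is-It-Valid rate of Kalai et al. averages over errors. Some such strengthening is necessary. Appendix D gives instances in which their rate is arbitrarily small while every short search fails.

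## 5 Discussion and limitations

**Correlated facts.** Independence cannot simply be dropped. The following is a version of the revealing-action example of Russo and Van Roy (2018). Let $x_0$ be uniform on $\{1,\dots,n\}$, let $x_i=1$ exactly when $i=x_0$, and give each fact its own page. Answer $i$ is valid when $x_i=1$, and the reference cites only page $i$. An agent succeeds by reading $x_0$. The ideal loop never opens that page, and its accuracy after $T<n$ rounds is $(T+1)/n$.

**Rounds and lookups.** We compare the loop's rounds with the agent's lookups. The loop's total number of lookups carries an additional factor, the number of citations per draft. We do not claim that this total is optimal.

**Reading the evidence.** For an imperfect model, Theorem 1 guarantees that the retrieved evidence supports a good answer. It does not guarantee that the model extracts that answer. Calibration must also hold on the loop's own histories, which may require training on them.

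**Sources.** We assume that pages are accurate and that citations identify pages that can be opened. We have not measured $k$ or $\delta$ for any real corpus or model.

**What to penalize.** The loop progresses because drafts cite pages that the model has not read. A drafter that cites only pages it has already opened gains nothing from it. This suggests applying confidence targets to final answers while leaving private drafts free to guess.

## 6 Conclusions

Fitting the training distribution leads a base model to invent plausible answers and plausible sources. When facts are independent and training responses cite what their answers depend on, following those sources competes with any search strategy in a comparable number of rounds. When responses can also be checked and few are valid, the ideal loop finds them without outputting errors, up to a Poisson limit that no bounded search can beat in the worst case. Extending these guarantees to correlated facts and unreliable pages remains open.

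## A Proof of the main theorem

The agent, the loop and the reference share the prompt and the world, and otherwise use independent randomness. We may assume that the agent never opens a page twice.

Two properties hold for any base model.

1. Given $H$, the world has a product distribution $\nu_H$. Facts on opened pages are fixed, and the others keep their marginals given $c$. Indeed, as a function of $x$, the probability of a history is a constant times the indicator that $x$ agrees with the opened pages.
2. Given $H$, the next draft is independent of the world and of the agent's run.

**Lemma 1.** $\displaystyle\sum_{j=0}^{T}\mathbb E\big[\varphi_{H_j}(J_{j+1})\big]\le Q.$

*Proof.* Run the loop for $T+1$ rounds. Let $N_j$ count the pages that $A$ opens and that the loop opens for the first time in round $j+1$. By the second property,

$$\mathbb E[N_j\mid H_j]=\sum_P a_P(H_j)\Pr[P\in J_{j+1}\mid H_j]=\mathbb E\big[\varphi_{H_j}(J_{j+1})\mid H_j\big].$$

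Each page opened by $A$ contributes to at most one $N_j$. ∎

**Lemma 2.** *Fix $H$, and let $x,y$ be independent draws from $\nu_H$. Then*

$$\Pr[A(x)\in\mathcal V(x)]-\Pr[A(x)\in\mathcal V(y)]\ \le\ \sum_P a_P(H)\ \mathbb E_{z\sim\nu_H}[h_P(z)].$$

*Proof.* We follow the hybrid argument of O'Donnell et al. (2005). Both sides are averages over the agent's randomness, so assume that $A$ is deterministic.

On world $x$, let $A$ open $P_1,\dots,P_d$, and put $B_\ell:=P_\ell\setminus(P_1\cup\dots\cup P_{\ell-1})$. For $0\le\ell\le d$, let $z^\ell$ agree with $x$ on $B_{\ell+1}\cup\dots\cup B_d$ and with $y$ elsewhere. Thus $z^d=y$.

Given the agent's full transcript, $z^0$ and $x$ agree on the facts it has seen and have the same distribution on the rest. Hence $(A(x),z^0)$ and $(A(x),x)$ have the same distribution. If $A(x)$ is valid in $z^0$ but not in $z^d$, it becomes invalid at some step. The left side of the lemma is therefore at most

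$$\sum_{\ell\ge1}\Pr\big[\ell\le d,\ \mathcal V(z^{\ell-1})\not\subseteq\mathcal V(z^\ell)\big].\tag{2}$$

Condition on the results of the first $\ell-1$ lookups, and suppose that the agent next opens $P$. This fixes $D:=P_1\cup\dots\cup P_{\ell-1}$ and $B:=P\setminus D$. The world $z^\ell$ is $z^{\ell-1}$ with its $B$-coordinates replaced by $y_B$.

We claim that, under this conditioning, $z^{\ell-1}$ has distribution $\nu_H$ and is independent of $y_B$. Given the full transcript, the values of $x$ and $y$ on facts the agent never sees are identically distributed and independent of all the other coordinates. We may therefore use $x$ in place of $y$ on those facts without changing the joint distribution of $(z^{\ell-1},y_B)$. After this change, $z^{\ell-1}$ equals $y$ on $D$ and $x$ outside $D$. We conditioned only on $x_D$, and $B$ is disjoint from $D$, so the claim follows.

Thus $z^\ell$ arises from a draw of $\nu_H$ by redrawing those facts in $B$ that the loop has not seen. The conditional probability in (2) is at most $\mathbb E_{z\sim\nu_H}[h_P(z)]$, and it is zero if the loop has already opened $P$. Summing over $\ell$ and over partial transcripts gives each remaining page the weight $\Pr[A\text{ opens }P\mid H]$. ∎

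*Proof of Theorem 1.* Fix $H$. Faithfulness gives

$$\sum_P a_P(H)\,\mathbb E_{z\sim\nu_H}[h_P(z)]\ \le\ k\sum_Pa_P(H)\Pr[P\in J^*\mid H]\ =\ k\,\mathbb E[\varphi_H(J^*)\mid H].\tag{3}$$

The score of a response $r$ in world $x$ is

$$\frac{\mathbf 1[r\in\mathcal V(x)]-t\,\mathbf 1[r\ne\mathrm{IDK}]}{1-t}.$$

Consider the rule that draws $y\sim\nu_H$ and outputs $A(y)$. It makes no real lookups, so its expected score is at most $\mathrm{score}_t(H)$. Given $H$, it abstains exactly as often as $A$ does. By symmetry, its accuracy is $\Pr[A(x)\in\mathcal V(y)]$. Lemma 2 and (3) now give

$$\mathbb E[\text{score of }A\mid H]\ \le\ \mathrm{score}_t(H)+\frac{k}{1-t}\,\mathbb E[\varphi_H(J^*)\mid H].\tag{4}$$

Take $H=H_j$ with $j$ uniform on $\{0,\dots,T\}$, and take expectations. Since $H_T$ contains $H_j$, we have $\mathbb E\,\mathrm{score}_t(H_j)\le\mathbb E\,\mathrm{score}_t(H_T)$. By Lemma 1 and the definition of $\delta$,

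$$\mathbb E[\varphi_{H_j}(J^*)]\le \frac{Q}{T+1}+\delta.$$

This proves the bound. For an ideal model, $J^*$ and $J_{j+1}$ have the same distribution given $H_j$, so $\delta=0$. ∎

*Proof of Corollary 1.* The references are $1$-faithful, and $\mathrm{score}_0(H)$ is the largest probability that the model assigns to an answer. Apply Theorem 1 with $t=0$.

Each $J_j$ has the same unconditional distribution as $J^*$, which bounds the number of pages opened. If the answer probabilities given $H_T$ are $p_r$, a sampled answer is wrong with probability $1-\sum_rp_r^2\le2(1-\max_rp_r)$. ∎

*Proof of Corollary 2.* Apply (4) at $H_0$ with $t=0$. Then $\mathbb E[\varphi_{H_0}(J^*)]\le\eta\,\mathbb E\sum_Pa_P(H_0)=\eta Q$. ∎

## B Optimality of the rate

*Proof of Theorem 2.* For $1\le\ell\le T+1$ and $v\in[N]$, let $x_{\ell,v}$ be an independent uniform element of $[N]$, on its own page. Put $v_0=1$ and $v_\ell=x_{\ell,v_{\ell-1}}$.

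With probability $Q/(T+1)$, the prompt asks for $v_{T+1}$, and the reference cites the $T+1$ facts along the path. Otherwise the prompt has a fixed, known answer. An agent that follows the path when needed is always right and makes $Q$ lookups on average.

Now consider any procedure with $T$ rounds on the first prompt. Generate the world by drawing $v_1,\dots,v_{T+1}$ independently and uniformly, drawing an independent uniform table $x'$, and overwriting $x'$ along the path. Compare the real run with a simulated run, using the same randomness, in which round $j$ is answered from $x'$ overwritten only in layers $\ell\le j$.

In the simulated run, the queries of round $j$ are independent of $v_j,\dots,v_{T+1}$. The two runs agree unless one of these queries is $(\ell,v_{\ell-1})$ with $\ell>j$. Each query has probability at most $1/N$ of being so. The simulated run's final answer is independent of $v_{T+1}$.

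The real accuracy on this prompt is therefore at most $(TL+1)/N$. Take $N$ large. ∎

## C Checkable-response analysis

*Proof of Theorem 3.* The loop outputs only confirmed responses. If $m=0$ there is nothing more to prove. For the analysis, continue drafting after a success.

Fix $C>0$. For a history $H=H_j$, let $v_r:=\Pr[r\in\mathcal V(x)\mid H]$ and

$$G(H):=\{r\in\mathcal R:\ \hat p(r\mid H)\ge v_r/C\}.$$

We first show that

$$\Pr[A(x)\in G(H)\mid H]\ \le\ C\,\Pr[r_{j+1}\in\mathcal V(x)\mid H]+C\,\mathbb E[\varphi_H(J_{j+1})\mid H].\tag{5}$$

Call a fact *unseen* if it is on no page opened by the loop. There are two ways for $A$ to output some $r\in G(H)$.

*The response has no unseen facts.* It is valid, so $v_r=1$. If such an $r\in G(H)$ exists, the next draft equals it with probability at least $1/C$. The first term of (5) covers this case.

*The response has an unseen fact.* Fix the agent's randomness and view it as a decision tree, with page $P_u$ at node $u$. Call $(u,r)$ a *first contact* if $P_u$ contains an unseen fact of $r$ and no page at an ancestor of $u$ does. A careful agent that outputs $r$ must reach a first contact with $r$.

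For a first contact $(u,r)$, reaching $u$ and the validity of $r$ depend on disjoint sets of unseen facts. They are thus independent given $H$. The probability of this case is at most

$$\sum_u\Pr[A\text{ reaches }u\mid H]\sum_{\substack{r\in G(H)\\(u,r)\text{ a first contact}}}v_r.$$

The inner sum is empty if the loop has opened $P_u$. Otherwise every response in it cites $P_u$, so it is at most $C\Pr[P_u\in J_{j+1}\mid H]$. Summing over $u$ and averaging over the agent's randomness gives the second term of (5).

Let $F_j$ be the event that none of the first $j$ drafts is valid. It is determined by $H_j$, because the facts in each draft are looked up. Multiply (5) by the indicator of $F_j$, take expectations and sum. By Lemma 1,

$$\sum_{j=0}^{T-1}\Pr[A(x)\in G(H_j),\ F_j]\ \le\ C\sum_{j=0}^{T-1}\Pr[F_j\setminus F_{j+1}]+CQ\ \le\ C(Q+1).\tag{6}$$

It remains to handle valid responses outside $G(H_j)$. Let $Z:=|\mathcal V(x)|$ and $Y:=|\mathcal V(x)\setminus G(H_j)|$, with $0/0:=0$. The reference is uniform and the model is ideal, so

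$$\mathbb E[Y/Z]=\mathbb E\sum_{r\in\mathcal R\setminus G(H_j)}\hat p(r\mid H_j)\ \le\ \frac1C\,\mathbb E\sum_rv_r=\frac mC.$$

Since $\mathbf 1[Y\ge1]\le\sqrt Z\sqrt{Y/Z}$, the Cauchy–Schwarz inequality gives $\Pr[Y\ge1]\le m/\sqrt C$. Using $F_T\subseteq F_j$ and (6),

$$\Pr[A\text{ answers},\ F_T]\ \le\ \frac{C(Q+1)}T+\frac m{\sqrt C}.$$

Choosing $C=(mT/(Q+1))^{2/3}$ proves the first bound. If $Z\le k$ always holds, take $C=k$. Then $G(H)=\mathcal R$ and $Y=0$, which proves the second. ∎

We use the following form of the Lovász local lemma (Alon and Spencer, 2016, Lemma 5.1.1).

**Local lemma.** *Let $(E_r)$ be finitely many events, each mutually independent of all the other events outside a set $\Gamma(r)$. Suppose numbers $y_r\in[0,1)$ satisfy $\Pr[E_r]\le y_r\prod_{r'\in\Gamma(r)}(1-y_{r'})$ for all $r$. Then the probability that no $E_r$ occurs is at least $\prod_r(1-y_r)$.*

*Proof of Theorem 4.* The agent reads one fact at a time, by opening a page containing it and ignoring the rest of the page. Its state $S$ is the prompt together with the facts read so far. Let $Z:=|\mathcal V(x)|$, let $Z_i$ count the valid responses that mention fact $i$, and put $\eta:=\gamma/(3q)$. The agent repeats these steps:

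1. If all claims of some response have been confirmed, output it.
2. Otherwise, if some unread fact $i$ has $\mathbb E[Z_i\mid S]\ge\eta$, read it.
3. Otherwise, output IDK.

*Cost.* The sum of $Z_i$ over the facts read is at most $qZ$. Each reading adds at least $\eta$ to this sum in conditional expectation. The expected number of readings is therefore at most $qm/\eta=3q^2m/\gamma$.

*Abstention.* Fix a state $S$ at which the agent abstains. For each response not yet refuted, let $E_r$ be the event that its unread claims are true, and let $p_r:=\Pr[E_r\mid S]$. Let $\Gamma(r)$ consist of the other such responses sharing an unread fact with $r$.

Each such $r$ mentions between $1$ and $q$ unread facts, and each of those has $\mathbb E[Z_i\mid S]<\eta$. Hence

$$p_r+\sum_{r'\in\Gamma(r)}p_{r'}\le q\eta=\gamma/3.$$

Set $y_r:=1-e^{-(1+\gamma)p_r}$. Using $1-e^{-u}\ge ue^{-u}$,

$$y_r\prod_{r'\in\Gamma(r)}(1-y_{r'})\ \ge\ (1+\gamma)\,p_r\,e^{-(1+\gamma)\gamma/3}\ \ge\ p_r.$$

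The last step holds because $(1+\gamma)\gamma/3\le2\gamma/3\le\gamma\ln2\le\ln(1+\gamma)$ for $\gamma\in(0,1]$. The unread facts are independent given $S$, so the local lemma gives

$$\Pr[Z=0\mid S]\ \ge\ \exp\big(-(1+\gamma)\,\mathbb E[Z\mid S]\big).\tag{7}$$

Whenever the agent answers, $Z\ge1$. So if $s>0$, then $\mathbb E[Z\mid\text{abstain}]\le(m-1+s)/s$. Averaging (7) over the abstaining states and applying Jensen's inequality gives (1).

*The converse.* Put $\lambda:=(m-1+s)/s$. Let $x_0$ be a bit that equals $1$ with probability $1-s$. Let $x_1,\dots,x_N$ be bits that each equal $1$ with probability $\lambda/N$. Each fact has its own page. The responses are "$x_0=1$" and, for each $i\ge1$, "$x_0=0$ and $x_i=1$".

Then $\mathbb EZ=m$ and $\beta=s(1-\lambda/N)^N\le se^{-\lambda}$. When $x_0=0$, a careful agent can answer only after finding some $x_i=1$. With $Q$ expected lookups, it finds one with probability at most $Q\lambda/N$. Take $N$ large. ∎

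*Proof of Corollary 3.* If $\beta=0$, then (1) forces $s=0$, and we take $\gamma=1$. If $m\le1$, then $(m-1+s)/s\le1$, so (1) gives $s\le e^{1+\gamma}\beta$. In each case, apply Theorem 3 to the agent of Theorem 4. ∎

## D Classification analysis

*Proof of Corollary 4.* For each answer $r$ and each accepting path of the classifier on $r$, form a $q$-checkable response that lists the values read along the path. Keep these responses distinct for distinct answers.

In any world, each answer follows exactly one path. The number $Z$ of valid responses is therefore the number of accepted answers. The number of misclassified answers is

$$W=Z-1+2\cdot\mathbf 1[\text{the correct answer is rejected}].$$

In particular, $\mathbb EZ\le1+M$. Run the agent of Theorem 4 and output the answer attached to the response it finds. This gives the stated lookup bound.

If the agent outputs a wrong answer, the classifier accepted that answer, so $W\ge1$. At a state $S$ where the agent abstains, put $u:=\mathbb E[Z\mid S]$. The correct answer is rejected whenever $Z=0$, so (7) gives

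$$\mathbb E[W\mid S]\ \ge\ u-1+2e^{-(1+\gamma)u}\ \ge\ \frac{\ln2+\ln(1+\gamma)-\gamma}{1+\gamma}\ \ge\ \ln2-\gamma.$$

The middle step minimizes over $u$, and the last uses $\ln(1+\gamma)\ge\gamma-\gamma^2/2$. Adding the two cases gives $M\ge(\ln2-\gamma)(1-\mathrm{acc}(A))$.

For optimality, take $N$ independent bits, each equal to $1$ with probability $\lambda/N$, and $N$ further facts that are uniform modulo $N$. Each fact has its own page. The correct answer is the index of the first bit equal to $1$. If there is none, it is the sum of the further facts modulo $N$, read as an index. The classifier accepts $i$ exactly when bit $i$ equals $1$. Thus $q=1$ and

$$M=\lambda-1+2(1-\lambda/N)^N.$$

For $\lambda=\ln2$, this tends to $\ln2$ as $N\to\infty$.

An agent with a bounded expected number of lookups opens at most $\sqrt N$ pages and finds no bit equal to $1$, with probability $1-o(1)$. Given such a transcript, each answer is correct with probability at most $(\lambda+1)/N$. Its accuracy therefore tends to zero, so the constant cannot be improved.

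The same argument applies to any fixed $\lambda$. As $N\to\infty$, the classifier rejects the correct answer with probability tending to $e^{-\lambda}$ and accepts a uniformly random error with probability tending to zero. For large $\lambda$, its Is-It-Valid misclassification rate is thus arbitrarily small, while every bounded search still fails. ∎
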